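# Worst-Case Instability of the Estimated Rank in Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

StARS-RRR tunes reduced-rank regression through the variance of the estimated rank across subsamples of size $b$. With $q$ responses, design rank $r_{\rm x}$ and $m=\min(r_{\rm x},q)$, this variance is at most $m^2$. The concentration inequality of Wen, Wang and Jiang (2022) for it carries the corresponding factor $m^4$. We study how far these quantities can be lowered. For large $r_{\rm x}$ and $b\ge4r_{\rm x}$, we construct a heteroscedastic model of true rank zero in which the variance is at least of order $\min(r_{\rm x},q^2)$. When $r_{\rm x}\ge q^2$, this model shows that no estimator of the variance can improve on the factor $m^4$. Conversely, for every distribution of the observations, the variance is $O\{(r_{\rm x}+q)\log^4(2b/\ell)\}$ outside a set of log-thresholds of measure at most $\ell$. The two bounds agree up to logarithms when $q\le r_{\rm x}$. With homoscedastic Gaussian errors and a nonrandom design rank, the variance is $O(m)$ at every threshold, up to logarithms of $b$, $q$ and the threshold-to-noise ratio.

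## 1 Introduction

Reduced-rank regression relates a response in $\mathbb R^q$ to a predictor in $\mathbb R^p$ through a coefficient matrix of low rank (Anderson, 1951). A standard estimate of the rank counts the singular values of the fitted response matrix that exceed a threshold. This rule arises from rank penalization (Bunea et al., 2011) and from adaptive nuclear norm penalization (Chen et al., 2013). Bing and Wegkamp (2019) studied a self-tuning version.

Stability across subsamples offers another way to choose the threshold (Meinshausen and Bühlmann, 2010; Liu et al., 2010). Wen, Wang and Jiang (2022), hereafter WWJ, define the *instability* as the sample variance of the ranks estimated from subsamples. Their procedure, StARS-RRR, selects the first threshold at which the instability is small. Their Theorem 3.2 bounds the error of the instability without any model assumption. It uses only the range $[0,m]$ of the estimated rank, where $m=r_{\rm x}\wedge q$ and $r_{\rm x}$ is the rank of the design. This is the source of their condition $m^4b/n\to0$, where $n$ and $b$ are the sample and subsample sizes.

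Random matrix theory suggests that the range is a crude bound. For matrices with independent entries, eigenvalue counts fluctuate very little (see Dallaporta, 2013). The closest distribution-free results we know of are those of Guntuboyina and Leeb (2009) for independent rows and Chatterjee and Ledoux (2009) for randomly sampled rows. They use the fact that one observation is a perturbation of bounded rank, and they give a variance of order $b$. Combined with the range, that argument gives $b\wedge m^2$, which improves nothing once $b\ge m^2$.

In this article, we show that a different quantity, $r_{\rm x}\wedge q^2$, governs the worst case. We first construct a model that attains this order when $r_{\rm x}$ is large and $b\ge4r_{\rm x}$. With $q^2$ predictors, the estimated rank in this model equals $0$ and $q$ with probabilities bounded away from zero, and the WWJ inequality is optimal up to constants. We then prove an upper bound of order $r_{\rm x}+q$ for arbitrary data, up to logarithms and outside a small set of thresholds. The construction is therefore essentially extremal when $q\le r_{\rm x}$. Finally, under the Gaussian error assumption of WWJ and a nonrandom design rank, the bound falls to $m$, again up to logarithms.

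The upper bound cannot rely on monotonicity, because a new observation may raise or lower the estimated rank. We instead express the influence of an observation as the correlation between its inclusion and a score computed from the fitted model. The possible scores form a class of complexity $O(r_{\rm x}+q)$, up to a logarithm, and this limits the total influence.

## 2 Estimated Rank and Instability

### 2.1 The thresholded rank

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed in $\mathbb R^p\times\mathbb R^q$. For a sample $S$ of size $b\ge2$, let $X_S$ and $Y_S$ be its data matrices, and let $P_S$ be the projection onto the column space of $X_S$. Write $d_k(\cdot)$ for the $k$th largest singular value and put
$$\hat r(S,\tau)=\#\{k:d_k(P_SY_S)>\tau\},\qquad\tau>0. \tag{1}$$
This is the estimator of WWJ with $\tau=\lambda^{1/(\gamma+1)}$.

Let $\hat r^b_\tau$ denote (1) computed from the first $b$ observations, and let $v(\tau)=\operatorname{var}(\hat r^b_\tau)$. Throughout, $r_{\rm x}\ge1$ is a constant that bounds $\operatorname{rank}(X_S)$ almost surely, and $m=r_{\rm x}\wedge q$. The letter $c$ denotes a positive absolute constant that may change from line to line, and $x\lesssim y$ means $x\le y/c$.

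### 2.2 Instability

Draw $N\ge2$ subsamples of size $b$ independently, each without replacement. The instability $\hat D(\tau)$ is the sample variance of their estimated ranks. Theorem 3.2 of WWJ, whose proof averages over all subsamples, states that
$$P\{|\hat D(\tau)-v(\tau)|>t\}\le6\exp\Big(-\frac{nt^2}{162\,m^4b}\Big) \tag{2}$$
when $\mathbb E\hat r^b_\tau\ge1/2$ and $6m^2/(N-1)\le t\le9m$.

### 2.3 A model with two leverage levels

Take $p=r_{\rm x}$, $\rho>1$ and $0<\mu<b$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^p$, and let $e\sim N(0,I_q)$. Let $R=\rho$ with probability $\mu/b$, and $R=1$ otherwise. With these three variables independent, let $\mathcal P_{\mu,\rho}$ be the law of
$$X=R\omega,\qquad Y=e/R. \tag{3}$$
The coefficient matrix is zero. Given $X$, the error is Gaussian with covariance $\|X\|^{-2}I_q$.

When $\rho$ is large, each observation with $R=\rho$ forces the fit to vanish in one direction of the predictor space. If a subsample contains $B$ such observations, the estimated rank at a small threshold is, with high probability,
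$$\chi(B)=\min\{q,(r_{\rm x}-B)_+\}.$$
For $\mu$ near $r_{\rm x}$, the count $B$ fluctuates by about $\sqrt{r_{\rm x}}$. The estimated rank follows these fluctuations until it reaches $0$ or $q$.

## 3 Worst-Case Instability

We begin with the lower bounds. Write $v_*=r_{\rm x}\wedge q^2$.

**Theorem 3.1.** *There is an absolute constant $r_0$ such that the following holds for $r_{\rm x}\ge r_0$, $q\ge1$ and $4r_{\rm x}\le b\le n$.*

*(a) There are a distribution of the form (3) and $\tau_0>0$ such that, for all $\tau\in[e^{-3}\tau_0,\tau_0]$,*
$$v(\tau)\ge v_*/30,\qquad\mathbb E\hat D(\tau)\ge(1-b/n)\,v_*/30 .$$

*(b) For each $0<t\le v_*/90$, there are two distributions of the form (3) and $\tau_0>0$ with the following property. For every $\tau\in[e^{-3}\tau_0,\tau_0]$ and every estimator $\hat v$ based on $n$ observations, possibly randomized, at least one of the two distributions satisfies*
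$$P\{|\hat v-v(\tau)|>t\}\ge\frac14\exp\Big(-\frac{nt^2}{c\,v_*^2\,b}\Big).$$
*If $r_{\rm x}\ge q^2$ and $q>100$, both distributions can be chosen to satisfy $\mathbb E\hat r^b_\tau\ge1/2$.*

When $r_{\rm x}\ge q^2$, we have $v_*^2=m^4$. Part (b) then matches the exponent of (2) in all of $n$, $b$, $m$ and $t$. Hence no distribution-free inequality in terms of these quantities improves on that exponent beyond a constant, whatever estimator replaces $\hat D$.

The example needs many more predictors than responses to reach the order $m^2$. The next result shows that such an imbalance is necessary. Define
$$v_4(\tau)=\{\mathbb E(\hat r^b_\tau-\mathbb E\hat r^b_\tau)^4\}^{1/2},$$
so that $v(\tau)\le v_4(\tau)$.

**Theorem 3.2.** *Let $0<\ell\le1$ and $\bar v=\min\{m^2,(r_{\rm x}+q)\log^4(2b/\ell)\}$.*

*(a) For every distribution of $(X,Y)$, we have $v_4(\tau)\lesssim\bar v$ for all $\log\tau$ outside a set of Lebesgue measure at most $\ell$.*

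*(b) For every fixed data set whose design has rank at most $r_{\rm x}$, we have $\mathbb E\{\hat D(\tau)\mid\text{data}\}\lesssim\bar v$ for all $\log\tau$ outside a set of Lebesgue measure at most $\ell$.*

No linear model or moment condition is assumed. The exceptional set may depend on the distribution or on the data. Its measure can be made $b^{-100}$ at the cost of a constant factor. The interval in Theorem 3.1 has logarithmic length $3$, so it cannot be hidden in the exceptional sets.

If $q\le r_{\rm x}$, then $\bar v\lesssim v_*\log^4(2b/\ell)$, and the two theorems identify the worst-case variance up to this logarithm. For example, when $r_{\rm x}=q=m$ and $b$ is polynomial in $m$, the bound $m^2$ becomes $m\log^4(2m/\ell)$. The error of the instability improves accordingly.

**Corollary 3.1.** *At every threshold,*
$$\big[\mathbb E\{\hat D(\tau)-v(\tau)\}^2\big]^{1/2}\lesssim v_4(\tau)\,(b/n+1/N)^{1/2}.$$
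*In particular, outside the exceptional set of Theorem 3.2(a), the left side is $\lesssim\bar v\,(b/n+1/N)^{1/2}$.*

Theorem 3.1(b), with $t=(v_*/90)\sqrt{b/n}$, shows that every estimator can incur an error of order $v_*\sqrt{b/n}$. Thus, under the conditions of Theorem 3.1, with $q\le r_{\rm x}$ and $N\ge n/b$, the instability attains the optimal worst-case rate up to logarithms outside the exceptional set.

Model (3) violates the homoscedasticity that WWJ assume in their other theorems. Our last result shows that this matters.

**Assumption 1.** $Y_i=C^TX_i+e_i$, where $e_i\sim N(0,\sigma^2I_q)$ is independent of $X_i$ and $\sigma>0$. The design matrix of $b$ observations has rank exactly $r_{\rm x}$ almost surely.

**Theorem 3.3.** *Under Assumption 1, for every $\tau>0$,*
$$v_4(\tau)\lesssim m\log^5(2b+q+\tau/\sigma).$$
*For $p=q=m$ and $b\ge2m$, some model satisfying Assumption 1 has $v(10\sigma\sqrt m)\ge m/25$.*

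The distribution of the predictors and the matrix $C$ are otherwise arbitrary. For large $r_{\rm x}=q^2$, two error variances allow the estimated rank to have variance of order $q^2$. A single error variance allows only order $q$, up to the logarithm in Theorem 3.3.

## 4 Discussion

The range bound behind (2) is attained when $r_{\rm x}\ge q^2$, and it is far from attained, at most thresholds, when $r_{\rm x}$ and $q$ are comparable. These results concern the size and the estimation of the instability. They do not show that $m^4b/n\to0$ is necessary for consistent rank selection.

Three questions remain open. First, for arbitrary distributions with $q\gg r_{\rm x}$, our bounds leave a gap between $r_{\rm x}$ and $r_{\rm x}^2\wedge q$, up to logarithms. Second, we do not know whether the exceptional thresholds in Theorem 3.2 can be removed. Third, the powers of the logarithms are unlikely to be optimal.

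## A Technical Proofs

### A.1 Lemmas

For $0<\phi<\pi$, $z=e^{i\phi}$ and $u\ge0$, define
$$f_\phi(u)=\frac1\pi\arg(z-u)\in(0,1),\qquad g_\phi(u)=\frac{u^2-1}{|u-z|^2}.$$
As $\phi\uparrow\pi$, $f_\phi(u)\to1$. As $\phi\downarrow0$, $f_\phi(u)\to1\{u>1\}$ for $u\ne1$. Since $|\partial_\phi f_\phi(u)|\le1/(\pi|1-u|)$,
$$|f_\phi(u)-1\{u>1\}|\le\frac{\phi}{\pi|1-u|}. \tag{A.1}$$
The identity
$$|u-z|^4-(u^2-1)^2\sin^2\phi=\{(u^2+1)\cos\phi-2u\}^2$$
gives $|g_\phi|\le1/\sin\phi$. Also $|g_\phi|\le1$ for $\phi\ge\pi/2$. Hence $|g_\phi|\le\pi/\phi$ for all $\phi$.

For a positive semidefinite matrix $K$ and a subspace $\mathcal V$, put
$$F_\phi(K)=\operatorname{tr}f_\phi(K),\qquad\psi_\phi(K,\mathcal V)=\operatorname{tr}\{g_\phi(K)\,\Pi(W\mathcal V)\}.$$
Here $W=|K-z|^{-1}$ is defined by functional calculus, and $\Pi(\cdot)$ denotes orthogonal projection. The first lemma is a form of the classical transformation rule for the Siegel upper half-space.

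**Lemma 1.** *Let $K,K'$ be positive semidefinite, and suppose that the range of $K'-K$ lies in $\mathcal V$. Then, for $0<\theta<\pi$,*
$$F_\theta(K')-F_\theta(K)=\frac1{2\pi}\int_\theta^\pi\{\psi_\phi(K',\mathcal V)-\psi_\phi(K,\mathcal V)\}\,d\phi .$$

*Proof.* Assume $\mathcal V\ne\{0\}$, and let the columns of $V$ be a basis of $\mathcal V$. Write $K'-K=VJV^T$ with $J$ real and symmetric. Set $\Gamma=V^T(K-z)^{-1}V$, and use a dot for $\partial_\phi$. Direct calculation gives
$$\operatorname{Im}\Gamma=\sin\phi\;V^TW^2V\succ0,\qquad\operatorname{Re}\dot\Gamma=-\sin\phi\;V^TWg_\phi(K)WV .$$
Therefore $\psi_\phi(K,\mathcal V)=-\operatorname{Re}\operatorname{tr}\{(\operatorname{Im}\Gamma)^{-1}\dot\Gamma\}$.

Let $\Lambda=\Gamma^{-1}$ and $Q=\operatorname{Im}\Lambda$. We have $\operatorname{Im}\Gamma=-\Gamma Q\bar\Gamma$, $\dot\Gamma=-\Gamma\dot\Lambda\Gamma$ and $\bar\Lambda=\Lambda-2iQ$. Consequently,
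$$\operatorname{tr}\{(\operatorname{Im}\Gamma)^{-1}\dot\Gamma\}=\operatorname{tr}(Q^{-1}\dot\Lambda\Gamma\bar\Lambda)=\operatorname{tr}(Q^{-1}\dot\Lambda)-2i\,\partial_\phi\log\det\Lambda .$$
By the Woodbury identity, replacing $K$ by $K'$ replaces $\Lambda$ by $\Lambda+J$. This leaves $Q$ and $\dot\Lambda$ unchanged. Moreover,
$$\frac{\det(\Lambda+J)}{\det\Lambda}=\frac{\det(K'-z)}{\det(K-z)}.$$
Subtracting and taking real parts yields
$$\psi_\phi(K',\mathcal V)-\psi_\phi(K,\mathcal V)=-2\pi\,\partial_\phi\{F_\phi(K')-F_\phi(K)\}.$$
Integrate from $\theta$ to $\pi$, where the difference in braces tends to zero. ∎

The next lemma represents a high-dimensional projection through a bounded number of Gaussian linear forms, in the spirit of the rounding of Goemans and Williamson (1995). We use the bound of Warren (1968), in the version of Pollack and Roy (1993) that allows zeros: $s$ real polynomials of degree at most $D$ in $k$ variables realize at most $(sD/c)^k$ sign patterns.

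**Lemma 2.** *Fix real $d\times4$ matrices $U_1,\dots,U_j$, and let $\xi_1,\dots,\xi_j$ be independent uniform signs. Then*
$$\mathbb E\sup_{T,H}\Big|\sum_{i=1}^j\xi_i\operatorname{tr}\{H\,\Pi(\operatorname{col}TU_i)\}\Big|\lesssim\sqrt{jd\log(2j)},$$
*where $T$ ranges over real $q\times d$ matrices and $H$ over real $q\times q$ matrices with $\|H\|\le1$.*

*Proof.* For $\Phi,\Psi\in\mathbb R^{10\times d}$, define
$$h_i(\Phi,\Psi)=\operatorname{tr}\{(\Phi U_i)^\dagger\Psi U_i\},$$
where $\dagger$ is the Moore–Penrose inverse. The condition $\operatorname{tr}(A^\dagger A')>t$ defines a fixed semialgebraic set of triples $(A,A',t)$. Thus $h_i>t$ is determined by the signs of a bounded number of polynomials of bounded degree in the $20d+1$ variables $(\Phi,\Psi,t)$.

Let $\mathcal A$ be the family of nonempty sets $\{i:h_i(\Phi,\Psi)>t\}$. The sign-pattern bound gives $\log(2|\mathcal A|)\lesssim d\log(2j)$. By the sub-Gaussian maximal inequality,
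$$Z=\max_{A\in\mathcal A}|A|^{-1/2}\Big|\sum_{i\in A}\xi_i\Big|\qquad\text{satisfies}\qquad\mathbb EZ\lesssim\sqrt{d\log(2j)}.$$

Now fix $T,H$ and the signs. Let $\Xi$ be a $10\times q$ standard Gaussian matrix, and evaluate $h_i$ at $(\Xi T,\Xi HT)$. Let $V$ be an orthonormal basis of $\operatorname{col}TU_i$, with $k\le4$ columns. Almost surely,
$$h_i=\operatorname{tr}\{(\Xi V)^\dagger\Xi HV\}=\operatorname{tr}(V^THV)+\operatorname{tr}\{(\Xi V)^\dagger\Xi(I-VV^T)HV\}.$$
Given $\Xi V$, the last term is centered Gaussian with variance at most $\|(\Xi V)^\dagger\|_F^2$. This bound is a sum of $k$ reciprocals of $\chi^2_{11-k}$ variables, so its second moment is bounded. Hence
$$\mathbb E_\Xi h_i=\operatorname{tr}\{H\,\Pi(\operatorname{col}TU_i)\},\qquad\mathbb E_\Xi h_i^4\lesssim1.$$

Write $h_i=\int_0^\infty(1\{h_i>t\}-1\{h_i<-t\})\,dt$. Both kinds of level sets are empty or belong to $\mathcal A$, since $h_i$ is odd in $\Psi$. Therefore
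$$\Big|\sum_i\xi_i\,\mathbb E_\Xi h_i\Big|\le2Z\int_0^\infty\Big\{\sum_iP_\Xi(|h_i|>t)\Big\}^{1/2}dt\lesssim Z\sqrt j .$$
The right side does not depend on $T$ or $H$. Taking expectations proves the lemma. ∎

**Lemma 3.** *Let $S,S'$ be independent samples of size $b$ from one distribution, or independent uniform subsamples of size $b$ from one fixed data set. Suppose that $\operatorname{rank}X_S\le r_{\rm x}$ and $\operatorname{rank}Y_S\le r_{\rm y}$ almost surely. For $\tau>0$, $0<\varepsilon\le1$ and $t\ge1$,*
$$P\{\hat r(S,e^\varepsilon\tau)-\hat r(S',\tau)\ge t\}\le2\exp\Big\{-\frac{ct^2}{(r_{\rm x}+r_{\rm y})\log^4(2b/\varepsilon)}\Big\}.$$

*Proof.* **Reduction to signs.** In the first case, pair the $i$th observations of $S$ and $S'$, and condition on the unordered pairs. In the second case, condition on $S\cap S'$ and on the unordered pairs of a uniformly random matching of $S\setminus S'$ with $S'\setminus S$.

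In either case there are some common observations and at most $b$ pairs $(x_i^\pm,y_i^\pm)$. Independent uniform signs $\xi_i$ select the members of $S$, and the signs $-\xi_i$ select those of $S'$.

Restrict the predictors and responses to their spans. We may then assume that $d=p+q\le2(r_{\rm x}+r_{\rm y})$ and $q\le2b$. Rescale the responses so that $e^{\varepsilon/2}\tau=1$. Set
$$K(\xi)=Y_S^TP_SY_S,\qquad\theta=\varepsilon/(8b),\qquad F(\xi)=F_\theta\{K(\xi)\},\qquad L=\log(2b/\varepsilon).$$

**Total influence.** We claim that, with $j\le b$ pairs and any collection of common observations,
$$\sum_{i=1}^j|\mathbb E\{\xi_iF(\xi)\}|\lesssim\sqrt{jd}\,L^{3/2}. \tag{A.2}$$
We may assume that the common predictors span $\mathbb R^p$. Indeed, add common observations $(\kappa u_l,0)$, where $u_1,\dots,u_p$ is an orthonormal basis. As $\kappa\downarrow0$, each $K(\xi)$ converges to its original value, and $F_\theta$ is continuous.

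Fix $i$ and all signs other than $\xi_i$. With pair $i$ omitted, let $A_0$ be the Gram matrix of the predictors, $C_0$ the least squares coefficient matrix, and $K_0$ the Gram matrix of the fitted responses. Put
$$e^\pm=y_i^\pm-C_0^Tx_i^\pm,\qquad\alpha^\pm=(x_i^\pm)^TA_0^{-1}x_i^\pm.$$
The least squares updating formulas give, for $\xi_i=\pm1$,
$$K=K_0+y_i^\pm(y_i^\pm)^T-\frac{e^\pm(e^\pm)^T}{1+\alpha^\pm},\qquad\hat C=C_0+\frac{A_0^{-1}x_i^\pm(e^\pm)^T}{1+\alpha^\pm}.$$
Thus the change in $K$ caused by flipping $\xi_i$ has range in
$$\mathcal V_i=\operatorname{span}(y_i^+,y_i^-,e^+,e^-),$$
and this subspace does not depend on $\xi_i$.

If $\xi_i=+1$, then $\hat C^Tx_i^+=y_i^+-e^+/(1+\alpha^+)$, while $\hat C^Tx_i^-$ equals $y_i^--e^-$ plus a multiple of $e^+$. The other sign is symmetric. For either sign, therefore,
$$\mathcal V_i=\operatorname{span}(y_i^+,y_i^-,\hat C^Tx_i^+,\hat C^Tx_i^-).$$
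It follows that $W\mathcal V_i=\operatorname{col}TU_i$. Here $T=W[\hat C^T,I_q]$ does not depend on $i$, and $U_i$ is the fixed matrix with columns $(x_i^\pm,0)$ and $(0,y_i^\pm)$.

Lemma 1 gives
$$\mathbb E(\xi_iF)=\frac1{2\pi}\int_\theta^\pi\mathbb E\big[\xi_i\,\psi_\phi\{K(\xi),\mathcal V_i\}\big]\,d\phi .$$
Multiply by a sign $s_i$ that makes the left side nonnegative, and sum over $i$. Apply Lemma 2 to the uniform signs $s_i\xi_i$, with $H=(\phi/\pi)g_\phi(K)$. The sum is $\lesssim\sqrt{jd\log(2j)}\log(\pi/\theta)$, which proves (A.2).

**Concentration.** Reveal the signs one at a time. At each step choose an unrevealed index that minimizes $|\mathbb E(\xi_iF\mid\text{past})|$. This quantity is the absolute value of the next increment of the Doob martingale of $F$.

The revealed observations can be treated as common observations. When $j$ signs remain, (A.2) therefore bounds the squared increment by a constant times $dL^3/j$. These bounds sum to $\lesssim dL^4$. The Azuma–Hoeffding inequality gives
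$$P\{\pm(F-\mathbb EF)\ge x\}\le\exp\{-cx^2/(dL^4)\}.$$
Finally, (A.1) and $q\le2b$ imply
$$\hat r(S,e^\varepsilon\tau)\le F(\xi)+\tfrac14,\qquad F(-\xi)\le\hat r(S',\tau)+\tfrac14 .$$
The event in the lemma thus implies $F(\xi)-F(-\xi)\ge t/2$. The variables $F(\xi)$ and $F(-\xi)$ have the same law, so the result follows. ∎

For $a=(a_1\ge\dots\ge a_m\ge0)$, let $\bar r(a)$ be the expected number of singular values of $M+G$ above $\tau$. Here $M$ is an $r_{\rm x}\times q$ matrix with singular values $a$, and $G$ is standard Gaussian. The function $\bar r$ is well defined by orthogonal invariance, and it is continuous.

**Lemma 4.** *(a) If $a\le a'$ coordinatewise, then $\bar r(a)\le\bar r(a')+1$.*

*(b) If $w=r_{\rm x}+q+\tau$ and $\delta=w^{-5}$, then $\bar r\{(1+\delta)a\}\le\bar r(a)+1$.*

*Proof.* For (a), we adapt the comparison principle for Dyson Brownian motion (Anderson et al., 2010, Section 4.3). Transpose if necessary so that the matrices are $\nu\times m$ with $\nu\ge m$. If $\nu=m$, append a row of pure noise, which increases the count by zero or one. It then suffices to prove $\bar r(a)\le\bar r(a')$ for $\nu>m$. By continuity, assume that each vector has distinct positive entries.

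By Bru (1989, 1991), the singular values of $M$ plus a $\nu\times m$ matrix Brownian motion remain distinct and positive. They solve
$$ds_k=d\beta_k+\frac1{2s_k}\Big\{\nu-1+\sum_{l\ne k}\frac{s_k^2+s_l^2}{s_k^2-s_l^2}\Big\}dt,$$
where the $\beta_k$ are independent Brownian motions. The drift is smooth on the convex set $s_1>\dots>s_m>0$. For $l\neq k$, the derivative of its $k$th coordinate in $s_l$ is $2s_ks_l/(s_k^2-s_l^2)^2\ge0$.

Drive the solutions started at $a$ and $a'$ by the same Brownian motions. Their difference solves a linear differential equation whose coefficient matrix is continuous and has nonnegative off-diagonal entries. The difference therefore stays nonnegative. Evaluating at time one proves (a).

For (b), put $Z=M+G/(1+\delta)$. Let $\Theta(Z)$ be obtained by increasing every singular value of $Z$ by $\delta\tau$. Since $\tau/(1+\delta)\ge\tau-\delta\tau$, the expected count of $\Theta(Z)$ above $\tau$ is at least $\bar r\{(1+\delta)a\}$.

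On matrices of full rank, $\Theta$ is the gradient of the smooth function $\frac12\|Z\|_F^2+\delta\tau\|Z\|_*$. It is injective and has Jacobian determinant at least one, so it does not decrease differential entropy. Also $\|\Theta(Z)-Z\|_F=\delta\tau\sqrt m$. The Kullback–Leibler divergence of the law of $\Theta(Z)$ from that of $M+G$ is consequently at most
$$r_{\rm x}q\log(1+\delta)+\delta\tau\sqrt{r_{\rm x}qm}+\tfrac12\delta^2\tau^2m\le2\delta w^3 .$$
By Pinsker's inequality, the total variation distance is at most $1/w\le1/m$. The count lies in $[0,m]$, which proves (b). ∎

### A.2 Proof of Theorem 3.1

**The limiting rank.** Write $r=r_{\rm x}$. Order a sample from (3) so that its $B\sim\operatorname{Bin}(b,\mu/b)$ observations with $R=\rho$ come first. Then
$$X_S=\begin{pmatrix}\rho\Omega_0\\\Omega_1\end{pmatrix},\qquad Y_S=\begin{pmatrix}E_0/\rho\\E_1\end{pmatrix}.$$
Almost surely, $X_S$ has rank $r$, and $\mathcal N=\ker\Omega_0$ has dimension $(r-B)_+$.

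The column space of $X_S$ is spanned by the vectors $(\Omega_0\beta,\Omega_1\beta/\rho)$ for $\beta\in\mathcal N^\perp$, together with $(0,\Omega_1\beta)$ for $\beta\in\mathcal N$. The map $\Omega_0$ is injective on $\mathcal N^\perp$, and $\Omega_1$ is injective on $\mathcal N$. Hence, as $\rho\to\infty$,
$$P_SY_S\longrightarrow\begin{pmatrix}0\\\Pi(\Omega_1\mathcal N)E_1\end{pmatrix}.$$
The limit has rank $\chi(B)$ almost surely.

Choose $\tau_0$ so small that, with high probability, every nonzero singular value of the limit exceeds $2\tau_0$. Then choose $\rho$ large. For any finite set of values of $\mu$, this makes
$$P\{\hat r^b_\tau=\chi(B)\text{ for all }\tau\in[e^{-3}\tau_0,\tau_0]\}$$
as close to one as desired. The mean and variance of $\hat r^b_\tau$ then approximate those of $\chi(B)$, uniformly on that interval. Put $u(\mu)=\operatorname{var}\chi(B)$.

**Part (a).** At $\mu=r$, the variance of $B$ is at least $3r/4$. For $r\ge r_0$, the Berry–Esseen theorem gives $P(B\ge r)\ge0.4$ and $P(B\le r-\sqrt r)\ge0.1$. On these events, $\chi(B)=0$ and $\chi(B)\ge\sqrt{v_*}$, respectively. Thus $u(r)\ge v_*/25$, which proves the first bound.

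Let $\bar U=\mathbb E\{\hat r(S,\tau)\mid\text{data}\}$ for a uniform subsample $S$. This is a U-statistic of order $b$, so $\operatorname{var}\bar U\le(b/n)v(\tau)$ (Hoeffding, 1948). The second bound follows from $\mathbb E\hat D(\tau)=v(\tau)-\operatorname{var}\bar U$.

**Part (b).** Take $r_0\ge3600$ and $\mu=r+60\sqrt r\le2r$. Then $\operatorname{var}B\le2r$ and $\mathbb E(B-\mu)^4\le16r^2$. It follows that
$$q^2P(B<r)\le\frac{q^2}{1800},\qquad\mathbb E(r-B)_+^2\le\frac{\mathbb E(B-\mu)^4}{3600r}\le\frac r{225}.$$
Therefore $u(\mu)\le v_*/225$. By continuity, there is a first $\mu_1\in(r,r+60\sqrt r)$ at which $u(\mu_1)=v_*/200$. In particular, $u(r)-u(\mu_1)\ge v_*/30$.

Divide $[r,\mu_1]$ into $\lfloor v_*/(90t)\rfloor$ equal intervals. The endpoints $\mu,\mu'$ of one of them satisfy
$$|u(\mu)-u(\mu')|\ge3t,\qquad|\mu-\mu'|\lesssim t\sqrt r/v_* .$$
Choose $\tau_0$ and $\rho$ so that the two values of $v(\tau)$ differ by more than $2t$ throughout the interval of thresholds.

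The two distributions differ only in the law of $R$. Since $\mu'/b\le1/2$,
$$\operatorname{KL}(\mathcal P_{\mu,\rho}^{\otimes n}\,\|\,\mathcal P_{\mu',\rho}^{\otimes n})\le\frac{2n(\mu-\mu')^2}{br}\lesssim\frac{nt^2}{v_*^2b}.$$
The Bretagnolle–Huber inequality states that the larger error probability of any test between two laws is at least $\frac14e^{-\operatorname{KL}}$ (Tsybakov, 2009, Theorem 2.2). Applying it to the test $\{|\hat v-v(\tau)|\le t\}$, with $v(\tau)$ taken under the first law, proves the stated bound.

Finally, if $r\ge q^2$, then $\mathbb E\chi(B)\ge u(\mu)/q\ge q/200$ throughout $[r,\mu_1]$. This exceeds $1/2$ when $q>100$. ∎

### A.3 Proof of Theorem 3.2

Use the first sampling scheme of Lemma 3 for (a), and the second for (b). Take $r_{\rm y}=q$ and $\varepsilon=\ell/b^4$, and set
$$A(\tau)=\{\hat r(S,e^\varepsilon\tau)-\hat r(S',\tau)\}_+,\qquad J(\tau)=\hat r(S,\tau)-\hat r(S,e^\varepsilon\tau).$$
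Lemma 3 gives $\mathbb EA(\tau)^4\lesssim(r_{\rm x}+q)^2\log^8(2b/\ell)$.

Each singular value contributes to $J$ on an interval of $\log\tau$ of length $\varepsilon$. Hence $0\le J\le b$ and $\int J\,d\log\tau\le b\varepsilon$. By Markov's inequality, $b^3\mathbb EJ(\tau)\le1$ outside a set of $\log\tau$ of measure at most $\ell$. Outside that set, Jensen's inequality and symmetry give
$$\mathbb E\{\hat r(S,\tau)-\mathbb E\hat r(S,\tau)\}^4\le2\,\mathbb E\{A(\tau)+J(\tau)\}^4\le16\{\mathbb EA(\tau)^4+1\}.$$
The left side is also at most $m^4$. This proves (a). It also proves (b), because $\mathbb E(\hat D\mid\text{data})$ is the variance of the rank estimated from one uniform subsample. ∎

### A.4 Proof of Corollary 3.1

Let $U_1$ and $U_2$ be the averages of $\hat r(S,\tau)-\mathbb E\hat r^b_\tau$ and of its square over all subsamples. Then $\mathbb E(\hat D\mid\text{data})=U_2-U_1^2$. The usual bound for the variance of a sample variance gives
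$$\mathbb E\{\hat D-(U_2-U_1^2)\}^2\lesssim v_4^2/N.$$
Each U-statistic is an average of means of $k=\lfloor n/b\rfloor$ independent copies of its kernel (Hoeffding, 1963). By convexity, $\mathbb E(U_2-v)^2\le v_4^2/k$ and $\mathbb EU_1^4\le3v_4^2/k^2$. The three bounds prove the corollary. ∎

### A.5 Proof of Theorem 3.3

**Upper bound.** Rescale so that $\sigma=1$, and put $L=\log(2b+q+\tau)$. Given $X_S$, the nonzero singular values of $P_SY_S$ are distributed as those of $M+G$ in Lemma 4, with $a_k=d_k(X_SC)$.

The count is a function of $m$ independent rows or columns of $G$, each of which changes it by at most one. By the bounded differences inequality, its conditional fourth central moment is $\lesssim m^2$. It remains to control the conditional mean $\bar r(a)$.

Let $a'$ be an independent copy of $a$, and let $\varepsilon=\frac12\log(1+\delta)$, with $\delta$ as in Lemma 4. Apply Lemma 3 to the observations $(C^TX_i,C^TX_i)$. Their fitted matrix is $X_SC$, which has rank at most $m$. For an integer $t\ge1$, the resulting probability bound is at most $\eta=2\exp\{-ct^2/(mL^4)\}$, at every threshold.

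Let $\gamma_k$ be a median of $a_k$. For $x>\gamma_k$, the event $\{a'_k\le x\}$ has probability at least $1/2$. Together with the independent event $\{a_{k+t}>e^\varepsilon x\}$, it implies the event of Lemma 3 at threshold $x$. Letting $x\downarrow\gamma_k$ gives
$$P(a_{k+t}>e^\varepsilon\gamma_k)\le2\eta .$$
The same argument with $x\uparrow e^{-\varepsilon}\gamma_{k+t}$ gives $P(e^\varepsilon a'_k<\gamma_{k+t})\le2\eta$. This bound is trivial if $\gamma_{k+t}=0$. Thus, with probability at least $1-4m\eta$,
$$a_{k+2t}\le e^\varepsilon\gamma_{k+t}\le(1+\delta)a'_k\qquad(1\le k\le m-2t).$$

Removing the $2t$ largest singular values of $M$ is a perturbation of rank at most $2t$. On the event just described, Lemma 4 therefore gives $\bar r(a)\le\bar r(a')+2t+2$. Integrating this tail bound and using symmetry,
$$\mathbb E\{\bar r(a)-\bar r(a')\}^4\lesssim\{mL^4\log(2m)\}^2\lesssim m^2L^{10}.$$
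This proves the upper bound.

**Lower bound.** We use an occupancy version of Example 2 of Guntuboyina and Leeb (2009). Let $X^0$ equal each of the $m$ coordinate vectors with probability $1/b$, and zero otherwise. Let $O$ be the number of coordinate vectors that occur in $b$ draws.

A given vector is absent with probability $\pi_1=(1-1/b)^b\in[1/4,1/e]$. Two given vectors are absent with probability $\pi_2=(1-2/b)^b$. The mean value theorem gives $\pi_1^2-\pi_2\le1/(4b)$. Hence
$$\operatorname{var}O\ge\frac{3m}{16}-\frac{m^2}{4b}\ge\frac m{16}.$$

Take $\sigma=1$, $C=20\sqrt m\,I_m$ and $X=X^0+\kappa Z$, with $Z$ standard Gaussian and $\kappa>0$. The design has rank $m$ almost surely. The projected noise has norm at most $9\sqrt m$ except with probability $e^{-24m}$. For small $\kappa$, the perturbation of $X_SC$ has norm below $\sqrt m$ except with the same probability.

Outside these two events, Weyl's inequality shows that $\hat r^b_{10\sqrt m}=O$. Its standard deviation is therefore at least $\sqrt m/4-\sqrt2\,me^{-12m}\ge\sqrt m/5$. ∎

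## References

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge University Press.

Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* 22, 327–351.

Bing, X. and Wegkamp, M. H. (2019). Adaptive estimation of the rank of the coefficient matrix in high-dimensional multivariate response regression models. *Ann. Statist.* 47, 3157–3184.

Bru, M.-F. (1989). Diffusions of perturbed principal component analysis. *J. Multivariate Anal.* 29, 127–136.

Bru, M.-F. (1991). Wishart processes. *J. Theoret. Probab.* 4, 725–751.

Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39, 1282–1309.

Chatterjee, S. and Ledoux, M. (2009). An observation about submatrices. *Electron. Commun. Probab.* 14, 495–500.

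Chen, K., Dong, H. and Chan, K.-S. (2013). Reduced rank regression via adaptive nuclear norm penalization. *Biometrika* 100, 901–920.

Dallaporta, S. (2013). Eigenvalue variance bounds for covariance matrices. arXiv:1309.6265.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1115–1145.

Guntuboyina, A. and Leeb, H. (2009). Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electron. Commun. Probab.* 14, 334–342.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Liu, H., Roeder, K. and Wasserman, L. (2010). Stability approach to regularization selection (StARS) for high dimensional graphical models. *Advances in Neural Information Processing Systems* 23.

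Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72, 417–473.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris Sér. I* 316, 573–577.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.

Wen, C., Wang, Q. and Jiang, Y. (2022). Stability approach to regularization selection for reduced-rank regression. arXiv:2207.00924.
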